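\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmicx}
\usepackage{enumitem}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bff}{\mathbf{f}}

\begin{document}

\title[Multigrid for singular GFEM systems]{Uniformly convergent multigrid for polynomially enriched generalized finite elements on simplicial meshes}
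\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65N55, 65F08; Secondary 65N30, 65F10}

\keywords{multigrid methods, generalized finite element method, symmetric positive semidefinite matrices, null space, Korn inequality}

\begin{abstract}
The generalized finite element method (GFEM) produces singular stiffness matrices whose null spaces are often unknown. We consider second-order elliptic problems, hat functions on quasi-uniform simplicial meshes, and enrichment by all polynomials of any fixed degree $p\geq1$. We show that the stiffness matrix contains an elliptic system of order $2p$, and we use this fact to construct a multigrid method that converges uniformly in the mesh size. Near the boundaries of finitely many Lipschitz subdomains, the enrichment functions and the semidefinite element matrices may be arbitrary. They do not affect the convergence bound, and no null vector is computed. In two and three dimensions, with boundedly many functions per vertex, the setup and each cycle have linear cost in exact arithmetic. For purely polynomial enrichment, we also prove that the standard V- and W-cycles do not converge uniformly, and that every locally supported spanning set of comparable size has effective scaled condition number at least of order $h^{-2p}$.
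\end{abstract}

\maketitle

\section{Introduction}

For standard finite element discretizations of elliptic equations, a multigrid cycle reduces the error by a fixed factor at a cost proportional to the number of unknowns. Much less is known for the \textit{generalized finite element method} (GFEM), whose shape functions are products of a partition of unity with local approximation spaces; see, e.g.,~\cite{MB1996,SBC2000,DBO2000}. The local spaces usually consist of polynomials, supplemented by special functions near cracks, corners and interfaces. These products are in general linearly dependent, so the stiffness matrix is only symmetric positive semidefinite (SPSD). When special functions are present, its null space is rarely known.

With this example among the motivations, X.~Xu~\cite{Xu2024} developed a two-grid theory for SPSD systems that makes no assumption on the null space. It admits singular smoothers and rank-deficient prolongations, and it expresses the convergence factor of a given method as an eigenvalue. An auxiliary space theory for SPSD systems can be found in~\cite{PX2025}. These abstract results leave open whether a GFEM system admits a method that is both uniformly convergent and cheap. That question is the subject of this paper.

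J.~Xu and Zikatanov~\cite{XZ2003} observed that standard multigrid does not converge uniformly for GFEM, and they repaired it for a model problem. The closest result to ours is due to Cho and Zikatanov~\cite{CZ2007}; see also~\cite{BC2010}. For \textit{linear} enrichment on quasi-uniform simplicial meshes, they related the null space to rigid motions and obtained a uniform multilevel preconditioner. We know of no corresponding result for higher degrees. The rank deficiency caused by polynomial enrichment was studied in~\cite{TYT2006,An2011}. Many other works avoid the difficulty by changing the discretization, for instance through a different partition of unity~\cite{GS2002}, modified enrichment functions~\cite{BB2012,KBB2016}, or condensation~\cite{ZC2020}.

We leave the discretization unchanged. The partition of unity consists of the hat functions on a quasi-uniform simplicial mesh of size $h$ in $\R^{d}$, $d\geq2$. Away from a thin layer, the local spaces are the polynomials of a fixed degree $p\geq1$. We obtain three results.
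\begin{itemize}[leftmargin=0.85cm]

\item The energy of a polynomially enriched coefficient vector splits into a local part, the $H^{1}$ norm of a scalar field, and the $H^{p}$ norm of a vector field (Theorem~\ref{thm:structure}). Thus the matrix of a second-order problem contains an elliptic system of order $2p$.

\item A multigrid cycle built on this splitting has a convergence factor bounded away from $1$ (Theorem~\ref{thm:main}). For $d\leq3$, its setup and its application have linear cost in exact arithmetic (Theorem~\ref{thm:cost}).

\item For purely polynomial enrichment, any $m$ sweeps of local corrections on nested GFEM spaces have a squared convergence factor of at least $1-Cmh^{2p}$ (Theorem~\ref{thm:lower}). The effective condition number is of exact order $h^{-2p}$, and no local change of basis improves this order (Corollary~\ref{cor:basis}).

\end{itemize}
The convergence bound has two further properties.
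\begin{itemize}[leftmargin=0.85cm]

\item It does not depend on the enrichment functions or the element matrices in the layer. Crack functions, arbitrarily small cut cells, and exact or approximate linear dependences are all allowed there.

\item It does not depend on jumps of the coefficient between the Lipschitz subdomains that the layer separates.

\end{itemize}
All constants may depend on $p$.

Section~\ref{sec:pre} states the assumptions and the algorithm. Section~\ref{sec:structure} describes the polynomially enriched system. Section~\ref{sec:conv} proves the convergence and cost estimates, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:con} summarizes the results and lists the cases left open.

\section{Preliminaries}\label{sec:pre}

The following notation is used throughout.
\begin{itemize}[leftmargin=0.9cm]

\item[--] $\cN(A)$, $\mathcal{R}(A)$, and $A^{\dagger}$ are the null space, the range, and the Moore--Penrose inverse of a matrix $A$.

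\item[--] $|\bv|$ is the Euclidean norm, $\|\bv\|_{A}^{2}=\bv^{T}A\bv$, and $\|E\|_{A}=\sup_{\bv\notin\cN(A)}\|E\bv\|_{A}/\|\bv\|_{A}$.

\item[--] $\|\cdot\|_{\omega}$ and $|\cdot|_{1,\omega}$ are the $L^{2}$ norm and the $H^{1}$ seminorm on a set $\omega$.

\item[--] $\cP_{p}$ is the space of polynomials of total degree at most $p$ on $\R^{d}$.

\item[--] $X\lesssim Y$ means $X\leq CY$, and $X\simeq Y$ means $X\lesssim Y\lesssim X$.

\end{itemize}

Let $\cT$ be a conforming, shape-regular, quasi-uniform simplicial mesh of size $h\leq\frac12$ in the unit ball of $\R^{d}$, $d\geq2$. Each vertex $x_{i}$ carries its hat function $\lambda_{i}$ and a finite-dimensional local space $V_{i}$ with a chosen basis. We identify a family $(v_{i})$, $v_{i}\in V_{i}$, with its coefficient vector $\bv\in\R^{n}$, and we put
\begin{displaymath}
u_{\bv}=\sum_{i}\lambda_{i}v_{i},\qquad \bv^{T}A\bv=\sum_{T\in\cT}a_{T}(u_{\bv},u_{\bv}).
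\end{displaymath}
Here $a_{T}$ is an SPSD bilinear form acting on restrictions to $T$, and $A$ is symmetric. The system to be solved is
\begin{equation}\label{system}
A\bu=\bff,\qquad \bff\in\mathcal{R}(A).
\end{equation}
We make two assumptions. The second is needed only for the cost estimate.
\begin{itemize}[leftmargin=1.5cm]

\item[\textbf{(A1):}] There are connected open Lipschitz domains $\Omega_{1},\ldots,\Omega_{S}$, covered by the mesh, such that the submeshes $\cT_{s}=\{T:T\cap\Omega_{s}\neq\emptyset\}$ have pairwise disjoint vertex sets $\cI_{s}$. For some $p_{s}\geq1$ and $\alpha_{s}>0$,
\begin{displaymath}
V_{i}=\cP_{p_{s}}\quad(i\in\cI_{s}),\qquad a_{T}(u,u)\simeq\alpha_{s}|u|_{1,T}^{2}\quad(T\in\cT_{s}).
\end{displaymath}
The simplices that belong to no $\cT_{s}$ are called \textit{exceptional}.

\item[\textbf{(A2):}] Every exceptional simplex lies within distance $O(h)$ of $\bigcup_{s}\partial\Omega_{s}$, and $\dim V_{i}\lesssim1$ for all $i$.

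\end{itemize}
Constants may depend on $d$, $S$, the degrees $p_{s}$, the regularity of the mesh, the Lipschitz characters of the $\Omega_{s}$, and the constants in these assumptions. They do not depend on $h$, on the $\alpha_{s}$, or on the choice of the remaining local spaces and element forms.

\begin{remark}\label{rem:examples}
For a Neumann problem with polynomial enrichment on a fitted mesh, $S=1$ and there is no exceptional simplex. More generally, suppose that cracks and material interfaces, extended if necessary, divide the physical domain into fixed Lipschitz pieces $D_{s}$. Suppose also that special functions, cut cells and boundary constraints occur only within distance $O(h)$ of $\bigcup_{s}\partial D_{s}$. Then one can take $\Omega_{s}=\{x\in D_{s}:\operatorname{dist}(x,\partial D_{s})>Ch\}$. For small $h$ these sets are uniformly Lipschitz, since in each chart they are invariant under translation by the same cone as $D_{s}$.
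\end{remark}

For $i\in\cI_{s}$ we use the basis $h^{1-d/2}((x-x_{i})/h)^{\gamma}$, $|\gamma|\leq p_{s}$. The coefficients of $v_{i}$ then have Euclidean norm $\simeq h^{-1}\|v_{i}\|_{T}$ for any $T\ni x_{i}$. We often use the following fact without mention: for polynomials of bounded degree, the $L^{2}$ norms on two balls or mesh simplices of size $\simeq h$, at distance $\lesssim h$, are equivalent.

We need three standard properties of a bounded connected Lipschitz domain $\Omega\subset\R^{d}$, $d\geq2$. Their constants depend only on its Lipschitz character and diameter.
\begin{itemize}[leftmargin=1.1cm]

\item[(L1)] Any $x,y\in\Omega$ are joined in $\Omega$ by a curve of length $\lesssim|x-y|$. For $x\in\Omega$ and $r\lesssim1$, the set $B(x,r)\cap\Omega$ contains a ball of radius $\simeq r$.

\item[(L2)] There is $C_{0}\geq1$ such that any two points of $\Omega\setminus B(z,C_{0}r)$ are joined by a curve in $\Omega\setminus B(z,r)$.

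\item[(L3)] The Poincar\'e inequality holds, $H^{k}(\Omega)$ extends boundedly to $H^{k}(\R^{d})$~\cite{Stein1970}, and Ne\v{c}as' inequality $\|f-\bar f\|_{\Omega}\lesssim\|\nabla f\|_{H^{-1}(\Omega)}$ holds, where $\bar f$ is the mean of $f$; see, e.g.,~\cite{ADM2006}.

\end{itemize}
A curve in an open set can be perturbed so that it avoids all mesh faces of dimension at most $d-2$. By (L1), two simplices of $\cT_{s}$ at distance $\lesssim h$ are therefore linked by a \textit{chain} of $O(1)$ simplices of $\cT_{s}$, in which consecutive members share a facet.

We now define the coarse levels. Fix $s$ and write $p=p_{s}$. A \textit{field} is a pair $F=(w,q)$, where $w$ is scalar and $q$ is $\R^{d}$-valued. Put
\begin{displaymath}
\sD F=(\nabla w,D^{p}q),\qquad \|F\|_{*}^{2}=\|w\|_{H^{1}(\R^{d})}^{2}+\|q\|_{H^{p}(\R^{d})}^{2}.
\end{displaymath}
Let $\tau_{i}q$ be the Taylor polynomial of $q$ of degree $p-1$ at $x_{i}$. We map sufficiently smooth fields to coefficient vectors by
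\begin{equation}\label{J}
(\sJ F)_{i}(x)=w(x_{i})+h^{-p}(x_{i}-x)\cdot\tau_{i}q(x)\qquad(i\in\cI_{s}),
\end{equation}
and $(\sJ F)_{i}=0$ for $i\notin\cI_{s}$.

Let $H_{l}=2^{l}h$, and choose $L$ with $1\leq H_{L}<2$. For $1\leq l\leq L$, let $\beta_{l,j}$ be the tensor-product B-splines of degree $p+1$ on the grid $H_{l}\mathbb{Z}^{d}$. They are of class $C^{p}$, sum to one, and reproduce $\cP_{p}$. Let $\mathcal{S}_{l}$ be the space of square-integrable fields whose components are such splines; then $\mathcal{S}_{l+1}\subset\mathcal{S}_{l}$. A normalized basis of $\mathcal{S}_{l}$ is given by the fields
\begin{displaymath}
\Phi_{\nu}=\big(H_{l}^{1-d/2}\beta_{l,j},\,0\big)\quad\text{or}\quad\Phi_{\nu}=\big(0,\,H_{l}^{p-d/2}\beta_{l,j}e_{a}\big),\quad 1\leq a\leq d,
\end{displaymath}
where $e_{a}$ is a coordinate vector. We write $l(\nu)=l$. We use two classical facts about splines; see, e.g.,~\cite{DK1992,Oswald1994}.
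\begin{itemize}[leftmargin=1.1cm]

\item[(S1)] If $\|F\|_{*}<\infty$, there is $F_{1}=(w_{1},q_{1})\in\mathcal{S}_{1}$ such that
\begin{displaymath}
\|F_{1}\|_{*}+h^{-1}\|w-w_{1}\|_{\R^{d}}+h^{-p}\|q-q_{1}\|_{\R^{d}}\lesssim\|F\|_{*}.
\end{displaymath}

\item[(S2)] For $F\in\mathcal{S}_{1}$, $\|F\|_{*}^{2}\simeq\min\big\{\sum_{\nu}c_{\nu}^{2}:F=\sum_{1\leq l(\nu)\leq L}c_{\nu}\Phi_{\nu}\big\}$.

\end{itemize}

The \textit{generators} $\bg_{\nu}$ of the subdomain $s$ are the following vectors. On level $0$, they are $\alpha_{s}^{-1/2}$ times the unit vectors at the vertices in $\cI_{s}$; the support of such a generator is its vertex. On level $l\geq1$, they are the vectors $\alpha_{s}^{-1/2}\sJ\Phi_{\nu}$ with $l(\nu)=l$ for which $\operatorname{supp}\Phi_{\nu}$ contains a vertex in $\cI_{s}$; the support of such a generator is $\operatorname{supp}\Phi_{\nu}$.

A generator is \textit{regular} if its level is less than $L$ and its support contains no vertex of an exceptional simplex. Let the columns of $G_{l}$ be the regular generators of level $l$ from all subdomains. Let the columns of $P$ be all other generators, together with the unit vectors at the vertices outside $\bigcup_{s}\cI_{s}$. Define
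\begin{displaymath}
A_{\rm c}=P^{T}AP,\qquad \omega_{l}=1/\max\big\{1,\|G_{l}^{T}AG_{l}\|_{\infty}\big\},
\end{displaymath}
where $\|\cdot\|_{\infty}$ is the maximum absolute row sum. Our method for~\eqref{system} is Algorithm~\ref{alg:MG}.

\begin{algorithm}[!htbp]
\caption{\ Multigrid cycle for GFEM.}\label{alg:MG}
\begin{algorithmic}[1]
\State Smoothing: $\bu^{(l+1)}\gets\bu^{(l)}+\omega_{l}G_{l}G_{l}^{T}\big(\bff-A\bu^{(l)}\big)$ for $l=0,\ldots,L-1$
\State Restriction: $\br_{\rm c}\gets P^{T}\big(\bff-A\bu^{(L)}\big)$
\State Coarse correction: $\be_{\rm c}\gets A_{\rm c}^{\dagger}\br_{\rm c}$
\State Prolongation: $\bu_{\rm MG}\gets\bu^{(L)}+P\be_{\rm c}$
\end{algorithmic}
\end{algorithm}

Its error propagation matrix $E_{\rm MG}$ is defined by $\bu-\bu_{\rm MG}=E_{\rm MG}(\bu-\bu^{(0)})$.

\begin{remark}
Step 1 is a V-cycle with one presmoothing step per level, written in terms of a generating system as in~\cite{BPX1990,Griebel1994}. Algorithm~\ref{alg:MG} is also an exact two-grid method in the sense of~\cite{Xu2024}, whose smoother may be singular and whose prolongation may be rank-deficient. Treating a neighborhood of a crack separately from a multigrid solve was proposed in~\cite{BV2012}. Our use of the multilevel functions that touch the layer is related to the hierarchical extensions of~\cite{HLMN1994}.
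\end{remark}

\section{Structure of the polynomially enriched system}\label{sec:structure}

In this section, $S=1$, $\alpha_{1}=1$, and there is no exceptional simplex. We drop the index $s$. The mesh covers $\Omega$ but need not fit it. Define
\begin{displaymath}
\cK=\big\{\zeta\in\cP_{p}^{d}:x\cdot\zeta\in\cP_{p}\big\}.
\end{displaymath}
This is the polynomial space of N\'ed\'elec's first family~\cite{Nedelec1980}. It consists of the $\zeta\in\cP_{p}^{d}$ whose homogeneous part $\zeta^{\sharp}$ of degree $p$ satisfies $x\cdot\zeta^{\sharp}(x)=0$. In particular, $\cP_{p-1}^{d}\subset\cK$. Since $\zeta(x)-\tau_{i}\zeta(x)=\zeta^{\sharp}(x-x_{i})$, we have
\begin{equation}\label{nullvec}
(\sJ(c,\zeta))_{i}=c+h^{-p}(x_{i}-x)\cdot\zeta(x)\qquad(c\in\R,\ \zeta\in\cK).
\end{equation}
On each simplex,
\begin{equation}\label{bary}
\sum_{i}\lambda_{i}=1,\qquad\sum_{i}\lambda_{i}(x)(x_{i}-x)=0,\qquad\sum_{i}\nabla\lambda_{i}\,(x_{i}-x)^{T}=I.
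\end{equation}
Hence the vector~\eqref{nullvec} represents the constant $c$ and belongs to $\cN(A)$.

We begin with two technical lemmas. The first attaches an element of $\cK$ to every simplex and shows that the energy controls its jumps.

\begin{lemma}\label{lem:local}
Let $u=u_{\bv}$. For $T\in\cT$, let $u_{T}\in\cP_{p+1}$ agree with $u$ on $T$, let $\bar u_{T}$ be its mean on $T$, and define
\begin{displaymath}
\sigma_{T}=\sum_{x_{i}\in T}v_{i}\nabla\lambda_{i}|_{T}\in\cP_{p}^{d},\qquad\zeta_{T}=\sigma_{T}-\frac{\nabla u_{T}}{p+1}.
\end{displaymath}
Then $\zeta_{T}\in\cK$ and
\begin{equation}\label{vi}
v_{i}=u_{T}+(x_{i}-x)\cdot\sigma_{T}\qquad(x_{i}\in T).
\end{equation}
If $T$ and $T'$ share a facet, then
\begin{equation}\label{jump}
\|\zeta_{T}-\zeta_{T'}\|_{T}+h^{-1}\|\bar u_{T}-\bar u_{T'}\|_{T}\lesssim|u|_{1,T\cup T'}.
\end{equation}
\end{lemma}

\begin{proof}
On $T$ we have $\lambda_{j}(x)+(x_{i}-x)\cdot\nabla\lambda_{j}=\delta_{ij}$. Multiplying by $v_{j}$ and summing over $j$ gives~\eqref{vi}. It follows that $x\cdot\sigma_{T}-u_{T}\in\cP_{p}$. Euler's identity gives $x\cdot\nabla u_{T}/(p+1)-u_{T}\in\cP_{p}$. Hence $\zeta_{T}\in\cK$.

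For each vertex $x_{i}$ of the common facet of $T$ and $T'$, \eqref{vi} yields
\begin{displaymath}
u_{T}-u_{T'}=(x-x_{i})\cdot(\sigma_{T}-\sigma_{T'}).
\end{displaymath}
Subtracting two of these identities shows that $\sigma_{T}-\sigma_{T'}$ is orthogonal to the facet. Thus $\sigma_{T}-\sigma_{T'}=\varphi\xi$, where $\xi$ is a unit normal and $\varphi\in\cP_{p}$. Moreover, $u_{T}-u_{T'}=\ell\varphi$ with $\ell(x)=(x-x_{i})\cdot\xi$. The product $\ell\varphi$ is constant only if $\varphi=0$. By equivalence of norms and scaling,
\begin{displaymath}
\|\sigma_{T}-\sigma_{T'}\|_{T}=\|\varphi\|_{T}\lesssim\|\nabla(\ell\varphi)\|_{T}\lesssim|u|_{1,T\cup T'}.
\end{displaymath}
This bounds $\zeta_{T}-\zeta_{T'}$. The bound for the means is the Poincar\'e inequality on $T\cup T'$.
\end{proof}

For a vector field $q$, let $\cE q(x)$ be the homogeneous polynomial
\begin{displaymath}
t\mapsto(t\cdot\nabla)^{p}(t\cdot q)(x),\qquad t\in\R^{d},
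\end{displaymath}
identified with its vector of coefficients. For $p=1$, this is the strain of $q$. For $\zeta\in\cP_{p}^{d}$, it equals $p!\,t\cdot\zeta^{\sharp}(t)$, so $\cE$ vanishes on $\cK$. The second lemma is a Korn inequality for $\cE$. It belongs to the family of coercivity estimates in~\cite{Smith1970}, and we include a short proof.

\begin{lemma}\label{lem:korn}
For every $q\in H^{p}(\Omega)^{d}$, there is $\zeta\in\cK$ with $\|q-\zeta\|_{H^{p}(\Omega)}\lesssim\|\cE q\|_{\Omega}$.
\end{lemma}

\begin{proof}
Suppose that $\psi$ is a homogeneous polynomial vector field of degree $p+1$ with $\cE\psi=0$. Polarization gives $(t\cdot\nabla)^{p}\psi(x)=p!\,(x\cdot\nabla)\psi(t)$. Therefore
\begin{equation}\label{polar}
t\cdot(x\cdot\nabla)\psi(t)=0\qquad\forall\,x,t\in\R^{d}.
\end{equation}
Taking $x=t$ gives $t\cdot\psi(t)=0$. Differentiating this identity in the direction $x$ and using~\eqref{polar}, we get $x\cdot\psi(t)=0$. Thus $\psi=0$.

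This shows that the linear map taking $D^{p+1}q(x)$ to $\nabla\cE q(x)$ is injective. Every derivative of $q$ of order $p+1$ is therefore a fixed linear combination of first derivatives of $\cE q$, also in the sense of distributions. Let $q^{\sharp}$ be the homogeneous vector field of degree $p$ for which $D^{p}q^{\sharp}$ is the mean of $D^{p}q$. By Ne\v{c}as' inequality,
\begin{displaymath}
\|D^{p}(q-q^{\sharp})\|_{\Omega}\lesssim\|D^{p+1}q\|_{H^{-1}(\Omega)}\lesssim\|\cE q\|_{\Omega}.
\end{displaymath}
Since $\cE q^{\sharp}$ is the mean of $\cE q$, the coefficients of $x\cdot q^{\sharp}$ are $O(\|\cE q\|_{\Omega})$. The vector field $\zeta_{0}=q^{\sharp}-\nabla(x\cdot q^{\sharp})/(p+1)$ lies in $\cK$ and satisfies $\|D^{p}(q-\zeta_{0})\|_{\Omega}\lesssim\|\cE q\|_{\Omega}$. The Poincar\'e inequality and $\cP_{p-1}^{d}\subset\cK$ complete the proof.
\end{proof}

We also need a local bound for $\sJ$. Let $F=(w,q)$, with $w\in C^{1}$ and $q\in C^{p}$, and let $x_{0}$ be a vertex of $T$. By~\eqref{bary}, on $T$ we have
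\begin{displaymath}
u_{\sJ F}=\sum_{i}\lambda_{i}w(x_{i})+h^{-p}\sum_{i}\lambda_{i}\,(x_{i}-x)\cdot(\tau_{i}q-\tau_{0}q).
\end{displaymath}
Taylor's theorem gives $|\tau_{i}q-\tau_{0}q|\lesssim h^{p}\|D^{p}q\|_{L^{\infty}(T)}$ on $T$. With an inverse inequality, we obtain
\begin{equation}\label{Jlocal}
|u_{\sJ F}|_{1,T}\lesssim|T|^{1/2}\|\sD F\|_{L^{\infty}(T)}.
\end{equation}

We can now prove the main result of this section.

\begin{theorem}\label{thm:structure}
In the setting of this section, $\cN(A)=\{\sJ(c,\zeta):c\in\R,\ \zeta\in\cK\}$, and every $\bv\in\R^{n}$ satisfies
\begin{equation}\label{equiv}
\|\bv\|_{A}^{2}\simeq\min\big\{|\br|^{2}+\|F\|_{*}^{2}:\ \br\in\R^{n},\ F\in\mathcal{S}_{1},\ \bv-\br-\sJ F\in\cN(A)\big\}.
\end{equation}
\end{theorem}

\begin{proof}
If $\|\bv\|_{A}=0$, then $u_{\bv}$ is constant. By Lemma~\ref{lem:local}, all $\sigma_{T}$ equal one element of $\cK$. Comparing~\eqref{vi} with~\eqref{nullvec} gives the description of $\cN(A)$.

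An inverse inequality gives $\|\br\|_{A}\lesssim|\br|$. For $F\in\mathcal{S}_{1}$, \eqref{Jlocal} and an inverse inequality for splines give $\|\sJ F\|_{A}\lesssim\|F\|_{*}$. This proves ``$\lesssim$'' in~\eqref{equiv}.

For the converse, we use the notation of Lemma~\ref{lem:local}. For each $j$ such that $\operatorname{supp}\beta_{1,j}$ meets $\Omega$, choose a simplex $T(j)$ meeting this support. On $\Omega$, define
\begin{displaymath}
w=\sum_{j}\beta_{1,j}\,\bar u_{T(j)},\qquad q=h^{p}\sum_{j}\beta_{1,j}\,\zeta_{T(j)}.
\end{displaymath}
For $T\in\cT$, let $B_{T}\supset T$ be a ball of radius $\simeq h$ centered in $T\cap\Omega$, and put $U_{T}=B_{T}\cap\Omega$. Let $\eta_{T}$ be the $H^{1}$ seminorm of $u$ on the simplices within distance $Ch$ of $T$, where $C$ is a sufficiently large constant. Then $\sum_{T}\eta_{T}^{2}\lesssim\|\bv\|_{A}^{2}$.

On $U_{T}$ we have $h^{-p}q-\zeta_{T}=\sum_{j}\beta_{1,j}(\zeta_{T(j)}-\zeta_{T})$, and similarly for $w-\bar u_{T}$. Summing~\eqref{jump} along chains from $T$ to $T(j)$, and using the Leibniz rule, we find
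\begin{equation}\label{quasi}
\begin{aligned}
h^{-1}\|w-\bar u_{T}\|_{U_{T}}+\|\nabla w\|_{U_{T}}&\lesssim\eta_{T},\\
\|h^{-p}q-\zeta_{T}\|_{U_{T}}+\|D^{p}(q-h^{p}\zeta_{T})\|_{U_{T}}&\lesssim\eta_{T}.
\end{aligned}
\end{equation}
Since $\cE\zeta_{T}=0$, it follows that $\|\nabla w\|_{\Omega}+\|\cE q\|_{\Omega}\lesssim\|\bv\|_{A}$.

By~\eqref{nullvec} and~\eqref{bary}, subtracting $\sJ(c,\zeta)$ from $\bv$ replaces $(w,q)$ by $(w-c,q-\zeta)$. In view of the Poincar\'e inequality and Lemma~\ref{lem:korn}, we may therefore assume that
\begin{displaymath}
\|w\|_{H^{1}(\Omega)}+\|q\|_{H^{p}(\Omega)}\lesssim\|\bv\|_{A}.
\end{displaymath}
Extend $(w,q)$ to $\R^{d}$ by (L3), and let $F_{1}=(w_{1},q_{1})$ be given by (S1). Then $\|F_{1}\|_{*}\lesssim\|\bv\|_{A}$.

It remains to bound $\br=\bv-\sJ F_{1}$. For $x_{i}\in T$, \eqref{vi} gives
\begin{displaymath}
r_{i}=\big(u_{T}-w_{1}(x_{i})\big)+(x_{i}-x)\cdot\big(\sigma_{T}-h^{-p}\tau_{i}q_{1}\big).
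\end{displaymath}
This is a polynomial, and $U_{T}$ contains a ball of radius $\simeq h$ by (L1). Hence $\|r_{i}\|_{T}\lesssim\|r_{i}\|_{U_{T}}$. Insert $\bar u_{T}$, $w$, $w_{1}$ in the first bracket, and $\zeta_{T}$, $h^{-p}q$, $h^{-p}q_{1}$ in the second. By~\eqref{quasi} and Taylor's theorem,
\begin{displaymath}
h^{-1}\|r_{i}\|_{T}\lesssim\eta_{T}+h^{-1}\|w-w_{1}\|_{B_{T}}+h^{-p}\|q-q_{1}\|_{B_{T}}+h^{d/2}\|\sD F_{1}\|_{L^{\infty}(B_{T})}.
\end{displaymath}
We square and sum over $i$. Using (S1) and an inverse inequality for the last term, we obtain $|\br|\lesssim\|\bv\|_{A}$.
\end{proof}

\begin{corollary}\label{cor:frame}
In the setting of this section, the following statements hold.
\begin{itemize}[leftmargin=1.1cm]
\item[{\rm(a)}] $\|\sum_{\nu}c_{\nu}\bg_{\nu}\|_{A}\lesssim|\bc|$ for all $\bc=(c_{\nu})$.
\item[{\rm(b)}] Every $\bv$ can be written as $\sum_{\nu}c_{\nu}\bg_{\nu}+\mathbf{z}$, where $|\bc|\lesssim\|\bv\|_{A}$ and $\mathbf{z}$ is a linear combination of the generators of level $L$.
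\item[{\rm(c)}] The nonzero eigenvalues of $A$ lie in $[C^{-1}h^{2p},C]$.
\end{itemize}
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from Theorem~\ref{thm:structure} and (S2). Here we use that the splines of level $L$ reproduce $(c,\zeta)$, and that $\sJ\Phi_{\nu}=0$ if $\operatorname{supp}\Phi_{\nu}$ contains no vertex. For (c), inverse inequalities give $|\sJ F|\lesssim h^{-p}\|F\|_{*}$ on $\mathcal{S}_{1}$. By~\eqref{equiv}, the Euclidean distance from $\bv$ to $\cN(A)$ is then $\lesssim h^{-p}\|\bv\|_{A}$. The upper bound is $\|\bv\|_{A}\lesssim|\bv|$.
\end{proof}

\begin{remark}
For $p=1$, $\cK$ is the space of rigid motions, and Theorem~\ref{thm:structure} is a version of the result in~\cite{CZ2007}. For $d=2$, we have $\dim\cK=p(p+2)$. Rank counts of this kind are not new; see~\cite{TYT2006,An2011}. What the multigrid analysis needs is the quantitative statement~\eqref{equiv}.
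\end{remark}

\section{Analysis of Algorithm~\ref{alg:MG}}\label{sec:conv}

We first estimate the convergence factor and then count the operations.

\subsection{Convergence analysis}

On an unstructured mesh, the form $F\mapsto\|\sJ F\|_{A}^{2}$ behaves like an elliptic form with rough coefficients, even if the differential equation has constant coefficients. The usual proof of a strengthened Cauchy--Schwarz inequality between levels is therefore not available. We replace it by a paraproduct argument of the kind used in~\cite{DJ1984}.

The argument relies on the dyadic Carleson embedding theorem; see, e.g.,~\cite{Pereyra2001}. It states that if numbers $b_{Q}\geq0$ satisfy $\sum_{Q'\subseteq Q}b_{Q'}\leq K|Q|$ for all dyadic cubes $Q$, then
\begin{equation}\label{carleson}
\sum_{Q}b_{Q}|\langle f\rangle_{Q}|^{2}\leq4K\|f\|_{\R^{d}}^{2},
\end{equation}
where $\langle f\rangle_{Q}$ is the mean of $f$ on $Q$.

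\begin{lemma}\label{lem:tri}
In the setting of Section~\ref{sec:structure}, every $\bc=(c_{\mu})$ satisfies
\begin{equation}\label{tri}
\sum_{\nu}\bigg(\bg_{\nu}^{T}A\sum_{l(\mu)\geq l(\nu)}c_{\mu}\bg_{\mu}\bigg)^{2}\lesssim|\bc|^{2}.
\end{equation}
\end{lemma}

\begin{proof}
By duality, Corollary~\ref{cor:frame}(a) gives $\sum_{\nu}(\bg_{\nu}^{T}A\bv)^{2}\lesssim\|\bv\|_{A}^{2}$. Together with (a) itself, this bounds the terms with $l(\nu)=0$. From now on, all levels are at least $1$.

Put $F_{l}=\sum_{l(\mu)\geq l}c_{\mu}\Phi_{\mu}$. For $\nu$ of level $l$, choose a cell $Q_{\nu}\subset\operatorname{supp}\Phi_{\nu}$ of the grid $H_{l}\mathbb{Z}^{d}$. Choose also a cube $Q_{\nu}^{*}\supset Q_{\nu}$ of side $\simeq H_{l}$ containing every simplex that meets $\operatorname{supp}\Phi_{\nu}$. Define
\begin{displaymath}
M_{\nu}=\langle\sD F_{1}\rangle_{Q_{\nu}},\qquad\epsilon_{\nu}=H_{l}^{d/2}\|\sD F_{l}-M_{\nu}\|_{L^{\infty}(Q_{\nu}^{*})}.
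\end{displaymath}
For a constant array $M$ of partial derivatives, let $X_{M}$ be the field whose components are homogeneous polynomials of degrees $1$ and $p$ with $\sD X_{M}=M$. By~\eqref{Jlocal} and $\|\bg_{\nu}\|_{A}\lesssim1$,
\begin{equation}\label{split}
|\bg_{\nu}^{T}A\,\sJ F_{l}|\lesssim\epsilon_{\nu}+|\bg_{\nu}^{T}A\,\sJ X_{M_{\nu}}|.
\end{equation}

We first bound $\epsilon_{\nu}$. Write
\begin{displaymath}
\sD F_{l}-M_{\nu}=\sum_{l(\mu)\geq l}c_{\mu}\big(\sD\Phi_{\mu}-\langle\sD\Phi_{\mu}\rangle_{Q_{\nu}}\big)-\sum_{l(\mu)<l}c_{\mu}\langle\sD\Phi_{\mu}\rangle_{Q_{\nu}}.
\end{displaymath}
If $l(\mu)=k$, then $|\sD\Phi_{\mu}|\lesssim H_{k}^{-d/2}$, $|\nabla\sD\Phi_{\mu}|\lesssim H_{k}^{-d/2-1}$, and $\int\sD\Phi_{\mu}=0$. Thus $\epsilon_{\nu}\leq\sum_{\mu}\kappa_{\nu\mu}|c_{\mu}|$, where the block of the matrix $(\kappa_{\nu\mu})$ belonging to the levels $(l,k)$ is as follows.
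\begin{itemize}[leftmargin=0.85cm]

\item If $k\geq l$, its entries are $O(2^{-(k-l)(d/2+1)})$. It has $O(1)$ nonzero entries per row and $O(2^{d(k-l)})$ per column. Its spectral norm is therefore $O(2^{-(k-l)})$.

\item If $k<l$, its entries are $O(2^{-(l-k)d/2})$, and they vanish unless $\operatorname{supp}\Phi_{\mu}$ meets $\partial Q_{\nu}$. It has $O(2^{(d-1)(l-k)})$ nonzero entries per row and $O(1)$ per column. Its spectral norm is therefore $O(2^{-(l-k)/2})$.

\end{itemize}
These norms decay geometrically in $|k-l|$, so $\sum_{\nu}\epsilon_{\nu}^{2}\lesssim|\bc|^{2}$.

For the last term in~\eqref{split}, fix $M$ with $|M|=1$ and put $b_{\nu}=\bg_{\nu}^{T}A\,\sJ X_{M}$. Let $Q$ be a dyadic cube of side $2^{k}h$, $k\geq1$. The vector $\sum_{Q_{\nu}\subseteq Q}b_{\nu}\bg_{\nu}$ represents a function supported in a fixed dilate of $Q$. By~\eqref{Jlocal} and Corollary~\ref{cor:frame}(a),
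\begin{displaymath}
\sum_{Q_{\nu}\subseteq Q}b_{\nu}^{2}=\bigg(\sum_{Q_{\nu}\subseteq Q}b_{\nu}\bg_{\nu}\bigg)^{T}A\,\sJ X_{M}\lesssim|Q|^{1/2}\bigg(\sum_{Q_{\nu}\subseteq Q}b_{\nu}^{2}\bigg)^{1/2}.
\end{displaymath}
This is the hypothesis of~\eqref{carleson}. With (S2), we get
\begin{displaymath}
\sum_{\nu}b_{\nu}^{2}|M_{\nu}|^{2}\lesssim\|\sD F_{1}\|_{\R^{d}}^{2}\lesssim|\bc|^{2}.
\end{displaymath}
Expanding $M_{\nu}$ in a fixed orthonormal basis gives $\sum_{\nu}(\bg_{\nu}^{T}A\,\sJ X_{M_{\nu}})^{2}\lesssim|\bc|^{2}$. Now~\eqref{tri} follows from~\eqref{split}.
\end{proof}

We return to the general setting, in which $\cN(A)$ depends on the exceptional simplices and is not known.

\begin{theorem}\label{thm:main}
Under {\rm\textbf{(A1)}}, the convergence factor of Algorithm~\ref{alg:MG} satisfies
\begin{displaymath}
\|E_{\rm MG}\|_{A}\leq\rho<1.
\end{displaymath}
The number $\rho$ depends only on $d$, the degrees $p_{s}$, the regularity of the mesh, the Lipschitz characters of the $\Omega_{s}$, and the equivalence constants in {\rm\textbf{(A1)}}.
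\end{theorem}

\begin{proof}
Let $A_{s}$ be the matrix assembled from $\cT_{s}$ alone, so that $A-\sum_{s}A_{s}$ is SPSD. Section~\ref{sec:structure} and Lemma~\ref{lem:tri} apply to $\alpha_{s}^{-1}A_{s}$ on the unknowns in $\cI_{s}$. A regular generator $\bg$ of the subdomain $s$ vanishes at every vertex of every simplex outside $\cT_{s}$. Hence $A\bg=A_{s}\bg$, and regular generators of different subdomains are $A$-orthogonal. Corollary~\ref{cor:frame}(a) and Lemma~\ref{lem:tri} therefore give
\begin{equation}\label{two}
\sum_{l}|G_{l}^{T}A\bv|^{2}\lesssim\|\bv\|_{A}^{2},\qquad\sum_{l}\Big|G_{l}^{T}A\sum_{k\geq l}G_{k}\bc_{k}\Big|^{2}\lesssim\sum_{k}|\bc_{k}|^{2},
\end{equation}
where $k$ and $l$ range over $0,\ldots,L-1$. The matrix $G_{l}^{T}AG_{l}$ has $O(1)$ nonzero entries per row, each of size $O(1)$. Thus $\omega_{l}\simeq1$.

Given $\bv\in\R^{n}$, apply Corollary~\ref{cor:frame}(b) to its restriction to each $\cI_{s}$. The generators that are not regular, and the unit vectors outside $\bigcup_{s}\cI_{s}$, are columns of $P$. Consequently,
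\begin{equation}\label{dec}
\bv=\sum_{l}G_{l}\bc_{l}+P\bc_{\rm c}\quad\text{with}\quad\sum_{l}|\bc_{l}|^{2}\lesssim\sum_{s}\|\bv\|_{A_{s}}^{2}\leq\|\bv\|_{A}^{2}.
\end{equation}
No bound on $\bc_{\rm c}$ will be needed.

Put $\be_{l}=\bu-\bu^{(l)}$, $\be=\bu-\bu_{\rm MG}$, $\mathbf{y}_{l}=G_{l}^{T}A\be_{l}$, and $\mathbf{d}=P\be_{\rm c}$. Then $\be_{l+1}=\be_{l}-\omega_{l}G_{l}\mathbf{y}_{l}$. The eigenvalues of $\omega_{l}G_{l}^{T}AG_{l}$ lie in $[0,1]$, so
\begin{displaymath}
\|\be_{l}\|_{A}^{2}-\|\be_{l+1}\|_{A}^{2}=2\omega_{l}|\mathbf{y}_{l}|^{2}-\omega_{l}^{2}\|G_{l}\mathbf{y}_{l}\|_{A}^{2}\geq\omega_{l}|\mathbf{y}_{l}|^{2}.
\end{displaymath}
Since $\br_{\rm c}\in\mathcal{R}(P^{T}A)=\mathcal{R}(A_{\rm c})$, we have $P^{T}A\be=0$. Hence $\|\be_{L}\|_{A}^{2}=\|\be\|_{A}^{2}+\|\mathbf{d}\|_{A}^{2}$, and
\begin{equation}\label{gain}
\sum_{l}|\mathbf{y}_{l}|^{2}+\|\mathbf{d}\|_{A}^{2}\lesssim\|\be_{0}\|_{A}^{2}-\|\be\|_{A}^{2}.
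\end{equation}

Now apply~\eqref{dec} to $\bv=\be$. Because $P^{T}A\be=0$, we get $\|\be\|_{A}^{2}=\sum_{l}\bc_{l}^{T}G_{l}^{T}A\be$. The Cauchy--Schwarz inequality gives $\|\be\|_{A}^{2}\lesssim\sum_{l}|G_{l}^{T}A\be|^{2}$. On the other hand,
\begin{displaymath}
G_{l}^{T}A\be=\mathbf{y}_{l}-G_{l}^{T}A\sum_{k\geq l}\omega_{k}G_{k}\mathbf{y}_{k}-G_{l}^{T}A\mathbf{d}.
\end{displaymath}
By~\eqref{two} and~\eqref{gain}, we conclude that $\|\be\|_{A}^{2}\leq C(\|\be_{0}\|_{A}^{2}-\|\be\|_{A}^{2})$. This is the assertion, with $\rho^{2}=C/(1+C)$.
\end{proof}

\subsection{Computational cost}

In step 3 of Algorithm~\ref{alg:MG}, $A_{\rm c}^{\dagger}\br_{\rm c}$ may be replaced by any solution of $A_{\rm c}\be_{\rm c}=\br_{\rm c}$. This changes $\bu_{\rm MG}$ only by an element of $\cN(A)$. We compute such a solution by sparse elimination, using the following separator lemma. Its proof adapts the argument of~\cite{HarPeled2011}.

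\begin{lemma}\label{lem:sep}
Assume {\rm\textbf{(A1)}}, {\rm\textbf{(A2)}}, and $d\leq3$. There are constants $C_{1}$ and $\eta>0$ such that every set $U$ of at least $C_{1}L^{2}$ columns of $P$ has a partition $U=U_{0}\cup U_{1}\cup U_{2}$ with
\begin{displaymath}
|U_{0}|\lesssim|U|^{1/2},\qquad|U_{1}|,|U_{2}|\leq(1-\eta)|U|,
\end{displaymath}
for which $A_{\rm c}$ has no nonzero entry between $U_{1}$ and $U_{2}$.
\end{lemma}

\begin{proof}
Regard unit vectors as columns of level $0$. To a column of level $l$, assign a closed box of side $\simeq H_{l}$ containing all simplices that meet its support. Two columns are $A$-orthogonal if their boxes are disjoint. A cube of side $r\leq H_{l}$ meets $O(1)$ boxes of level $l$. By \textbf{(A2)}, each box of level $l<L$ lies within distance $O(h)$ of a Lipschitz boundary, and there are $O(1)$ boxes of level $L$. A cube of side $r\geq H_{l}$ therefore meets $O((r/H_{l})^{d-1})$ boxes of level $l$.

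Let $\eta=6^{-d}/2$. Among the half-open dyadic cubes of side $2^{k}h$, $k\geq0$, let $Q$ be a smallest one containing the centers of at least $\eta|U|$ boxes from $U$. Let $r$ be its side. A cube of side $h$ contains $O(L)$ centers, so $r\geq2h$ if $C_{1}$ is large. The dilate $3Q$ consists of $6^{d}$ dyadic cubes of side $r/2$. By minimality, it contains at most $|U|/2$ centers.

For $1<t<3$, let $U_{0}$ consist of the boxes from $U$ that meet $\partial(tQ)$. Let $U_{1}$ and $U_{2}$ consist of the remaining boxes inside and outside $tQ$. Then $|U_{1}|\leq|U|/2$ and $|U_{2}|\leq(1-\eta)|U|$, and no box of $U_{1}$ meets a box of $U_{2}$. A box of level $l$ belongs to $U_{0}$ for a set of values $t$ of measure $O(H_{l}/r)$. Since $d-1\leq2$, the average of $|U_{0}|$ over $t$ is bounded by a constant times
\begin{displaymath}
L+\sum_{H_{l}\leq r}\frac{H_{l}}{r}\min\Big\{|U|,\frac{r^{2}}{H_{l}^{2}}\Big\}\lesssim L+|U|^{1/2}\lesssim|U|^{1/2}.
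\end{displaymath}
Some value of $t$ attains this bound.
\end{proof}

\begin{theorem}\label{thm:cost}
Assume {\rm\textbf{(A1)}}, {\rm\textbf{(A2)}}, and $d\in\{2,3\}$. Given $A$, the mesh, the submeshes $\cT_{s}$ and the numbers $\alpha_{s}$, the setup of Algorithm~\ref{alg:MG} and each of its cycles take $O(n)$ operations in exact arithmetic. Hence $O(n\log(1/\varepsilon))$ operations reduce the error in $\|\cdot\|_{A}$ by a factor $\varepsilon\leq\frac12$.
\end{theorem}

\begin{proof}
We have $n\simeq h^{-d}$, and $P$ has $n_{\rm c}\lesssim h^{1-d}$ columns. The map $\sJ$ on $\mathcal{S}_{1}$ and the refinement relations between spline levels have $O(1)$ entries per row and column. The Galerkin matrix of all generators of level $l$ thus has $O(H_{l}^{-d})$ entries, and all these matrices are computed in $O(n)$ operations. As in any V-cycle, step 1 and the products with $P$ and $P^{T}$ then cost $O(n)$.

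A column of $P$ of level $l$ has $O(1)$ nonzero $A$-inner products with the generators of each level $k\geq l$. They are obtained by restricting one row of the Galerkin matrix of level $l$ (of $A$, if $l=0$), one level at a time. So $A_{\rm c}$ is assembled in $O(n_{\rm c}L)$ operations.

We factor $A_{\rm c}$ by generalized nested dissection~\cite{LRT1979}. When every set $U$ in the recursion is split by a balanced separator of size $O(|U|^{1/2})$, the elimination of the separators takes $O(n_{\rm c}^{3/2})$ operations and creates $O(n_{\rm c}\log n_{\rm c})$ entries. We use the separators of Lemma~\ref{lem:sep}, which are found by sorting in $O(n_{\rm c}L^{3})$ operations in total. We stop at sets with fewer than $C_{1}L^{2}$ elements. These sets have total size $O(n_{\rm c})$, so treating them as dense adds $O(n_{\rm c}L^{4})$ operations and $O(n_{\rm c}L^{2})$ entries. In an SPSD matrix, a zero pivot has a zero row and column and can be skipped. The factorization therefore solves every consistent system. Since $d\leq3$ and $L\lesssim\log(1/h)$, all these costs are $O(n)$. The last assertion follows from Theorem~\ref{thm:main}.
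\end{proof}

\begin{remark}\label{rem:universal}
Arbitrary local spaces can produce any matrix that is assembled from SPSD element matrices $Y_{T}^{T}Y_{T}$ with unknowns $(i,a)$ at the vertices. To see this, choose functions $b_{T,k}\in C_{c}^{\infty}(\operatorname{int}T)$ with orthonormal gradients, and enrich the vertex $x_{i}$ by
\begin{displaymath}
\lambda_{i}^{-1}\sum_{T\ni x_{i}}\sum_{k}(Y_{T})_{k,(i,a)}\,b_{T,k}.
\end{displaymath}
The stiffness matrix of the Laplacian on the resulting shape functions is the given matrix. Thus Theorem~\ref{thm:main} covers layers whose null vectors have no special structure. It also follows that a linear-cost solver for arbitrary enrichment at \textit{all} vertices would solve every such system.
\end{remark}

\section{Lower bounds for standard methods}\label{sec:lower}

This section shows that the usual hierarchies cannot replace the fields in~\eqref{J}. We keep the setting of Section~\ref{sec:structure}, and we assume that $\cT$ triangulates a fixed Lipschitz polytope $\Omega$. Write $a=\sum_{T}a_{T}$ and $\|u\|_{a}^{2}=a(u,u)$. Let $\cT_{H}$ be $\cT$ or a coarser triangulation of size $H$ that $\cT$ refines, with uniform bounds on shape regularity and quasi-uniformity. Let $W_{H}$ be its GFEM space with local spaces $\cP_{p}$. Then $W_{H}\subseteq W_{h}$.

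A \textit{correction} in a subspace $W\subseteq W_{h}$ subtracts from the error its $a$-orthogonal projection onto $W$, which is defined up to a constant. Fix $R\geq1$. A \textit{sweep} is one of the following:
\begin{itemize}[leftmargin=0.85cm]

\item successive corrections in at most $RH^{-d}$ subspaces of one space $W_{H}$, each consisting of functions supported in a ball of radius $RH$;

\item a correction in the whole space of continuous piecewise linear functions on $\cT$.

\end{itemize}
Point and patch Gauss--Seidel iterations on any level are sweeps. So is an exact solve on a mesh with $H\simeq1$. Constants in this section may depend on $R$ and $\Omega$.

\begin{lemma}\label{lem:functional}
For small $h$, there is a linear functional $\Lambda$ on $W_{h}$, vanishing on constants, with the following properties.
\begin{itemize}[leftmargin=1.1cm]
\item[{\rm(a)}] Its norm with respect to $\|\cdot\|_{a}$ is $\gtrsim h^{-p}$.
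\item[{\rm(b)}] $|\Lambda(u)|\lesssim\|u\|_{a}$ if $u$ is piecewise linear.
\item[{\rm(c)}] $|\Lambda(u)|\lesssim H^{d/2}\|u\|_{a}$ if $u\in W_{H}$ is supported in a ball of radius $RH$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a nonzero $\theta\in C_{c}^{\infty}(\Omega)^{d}$ that is $L^{2}$-orthogonal to $\cP_{p}^{d}$. Define
\begin{displaymath}
\Lambda(u_{\bv})=\int_{\Omega}\sigma_{\bv}\cdot\theta\,\mathrm{d}x,\qquad\sigma_{\bv}=\sum_{i}v_{i}\nabla\lambda_{i}.
\end{displaymath}
If $u_{\bv}$ is constant, then $\sigma_{\bv}\in\cK$ by Lemma~\ref{lem:local}. Hence $\Lambda$ is well defined and vanishes on constants. A family $(v_{I})$ on $\cT_{H}$ gives the family $v_{i}=\sum_{I}\lambda_{I}^{H}(x_{i})v_{I}$ on $\cT$, with the same $u$ and the same $\sigma$. On $W_{H}$, we may therefore compute $\Lambda$ on the mesh $\cT_{H}$.

For (a), take $\bv=\sJ(0,h^{p}\theta)$. By~\eqref{Jlocal}, $\|u_{\bv}\|_{a}\lesssim h^{p}$. By~\eqref{bary} and Taylor's theorem, $\sigma_{\bv}=\theta+O(h^{p})$. Thus $\Lambda(u_{\bv})\gtrsim1$ for small $h$. For (b), take $v_{i}=u(x_{i})$, so that $\sigma_{\bv}=\nabla u$.

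For (c), let $u$ be supported in $B(z,RH)$, and apply Lemma~\ref{lem:local} on $\cT_{H}$ to any coefficient vector of $u$. Choose $r\simeq H$ so large that every simplex meeting the support lies in $B(z,r/2)$. Call a simplex \textit{far} if it has an interior point outside $B(z,C_{0}r)$. By (L2), any two far simplices are linked through common facets by simplices on which $u=0$. By~\eqref{jump}, all far simplices have the same $\zeta_{T}$, say $\zeta$. If no simplex is far, let $\zeta$ be any one of the $\zeta_{T}$.

Only $O(1)$ simplices are not far. Each of them is linked by a chain of length $O(1)$ to a simplex with $\zeta_{T}=\zeta$. By~\eqref{jump} again, $\sigma-\zeta$ has $L^{2}$ norm $\lesssim\|u\|_{a}$, and it is supported in a set of volume $O(H^{d})$. Since $\Lambda(u)=\int_{\Omega}(\sigma-\zeta)\cdot\theta\,\mathrm{d}x$, part (c) follows.
\end{proof}

\begin{theorem}\label{thm:lower}
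In the setting of this section, let $E$ be the error propagation operator of any $m$ successive sweeps. Then, for small $h$,
\begin{displaymath}
\|E\|_{a}^{2}\geq1-Cmh^{2p}.
\end{displaymath}
\end{theorem}

\begin{proof}
Choose $e\in W_{h}$ with $a(e,\cdot)=\Lambda$. By Lemma~\ref{lem:functional}(a), $\|e\|_{a}\gtrsim h^{-p}$. Start from the error $e$, and let $\delta_{1},\delta_{2},\ldots$ be the individual corrections. Let $\gamma_{k}$ be the norm of $\Lambda$ on the $k$th subspace. Parts (b) and (c) of the lemma give $\sum_{k}\gamma_{k}^{2}\lesssim m$.

Put $\Delta=\|e\|_{a}^{2}-\|Ee\|_{a}^{2}$. Each correction is an orthogonal projection, so $\Delta=\sum_{k}\|\delta_{k}\|_{a}^{2}$. Since $Ee=e-\sum_{k}\delta_{k}$, we also have
\begin{displaymath}
\Delta\leq2\sum_{k}a(e,\delta_{k})\leq2\sum_{k}\gamma_{k}\|\delta_{k}\|_{a}\lesssim m^{1/2}\Delta^{1/2}.
\end{displaymath}
Thus $\Delta\lesssim m\lesssim mh^{2p}\|e\|_{a}^{2}$.
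\end{proof}

\begin{remark}
Consider standard multigrid on uniformly refined meshes, with nested GFEM spaces, a fixed number of Gauss--Seidel steps, and cycle index $\gamma$. One cycle consists of $O(\sum_{l\leq L}\gamma^{l})$ sweeps. Its squared convergence factor is therefore at least $1-Ch^{2p}\log(1/h)$ for the V-cycle, and at least $1-Ch^{2p-1}$ for the W-cycle. Uniform convergence requires $\gamma\geq4^{p}$, whereas linear cost requires $\gamma<2^{d}$. This quantifies the failure observed in~\cite{XZ2003}.
\end{remark}

The \textit{effective condition number} of a nonzero SPSD matrix is the ratio of its largest eigenvalue to its smallest nonzero eigenvalue.

\begin{corollary}\label{cor:basis}
In the setting of this section, suppose that at most $Rh^{-d}$ functions $\psi_{k}$ span $W_{h}$, that each is supported in a ball of radius $Rh$, and that $\|\psi_{k}\|_{a}=1$. For small $h$, the matrix $\widetilde{A}=(a(\psi_{j},\psi_{k}))$ has effective condition number $\gtrsim h^{-2p}$. The effective condition number of $A$ itself is $\simeq h^{-2p}$.
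\end{corollary}

\begin{proof}
Let $\mathbf{y}=(\Lambda(\psi_{k}))$. Then $\mathbf{y}\in\mathcal{R}(\widetilde{A})$, and $\mathbf{y}^{T}\widetilde{A}^{\dagger}\mathbf{y}$ is the squared norm of $\Lambda$. Lemma~\ref{lem:functional} gives $\mathbf{y}^{T}\widetilde{A}^{\dagger}\mathbf{y}\gtrsim h^{-2p}$ and $|\mathbf{y}|\lesssim1$. Since the largest eigenvalue of $\widetilde{A}$ is at least $1$, the first assertion follows. The diagonal entries of $A$ are $\simeq1$, so the same argument applies to $A$. Corollary~\ref{cor:frame}(c) gives the matching upper bound.
\end{proof}

\begin{remark}
The restriction $d\geq2$ enters through (L2). In one dimension, $W_{h}$ is the Lagrange space of degree $p+1$, whose usual basis has scaled condition number of order $h^{-2}$. For $d\geq2$ and $p\geq2$, Corollary~\ref{cor:basis} shows that the worse conditioning is a property of the space. Deleting dependent shape functions or orthogonalizing them locally cannot remove it.
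\end{remark}

\section{Conclusions}\label{sec:con}

On quasi-uniform simplicial meshes, GFEM with enrichment by $\cP_{p}$ contains an elliptic system of order $2p$. This system accounts for the null space, for the effective condition number $h^{-2p}$, and for the failure of standard multigrid. Relaxing it on a spline hierarchy gives a uniformly convergent cycle. The bound holds for arbitrary enrichment in a layer along Lipschitz boundaries and requires no knowledge of the resulting null space. In two and three dimensions the cost is linear in exact arithmetic.

Several cases are not covered. We have not treated graded meshes, the bilinear partition of unity used in~\cite{SBC2000}, or volume enrichment by other spaces, such as harmonic polynomials. We have not estimated how the constants grow with $p$. We have also not studied rounding errors in the singular coarse solve, and we report no numerical experiments.

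\end{document}
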